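# A Conditional Limit on Efficient Puncturing and Quantization of Spiked Tensors

Claude

*Autonomous unpublished manuscript*

**Résumé.** Jusqu'où un algorithme polynomial peut-il réduire le coût en mémoire d'un tenseur de rang 1 bruité ? Sous une hypothèse de difficulté non déterministe, nous majorons l'alignement atteint par tout décodeur. Un seuillage atteint cette borne, pour un facteur du signal, lorsque la proportion d'entrées conservées tend vers 0.

**Abstract.** We ask how far a polynomial-time rule that sees a whole spiked tensor can reduce its memory cost. The tensor is cubic of order 3, with a uniformly random spike of fixed strength $\beta$. We assume that no short certificates separate pure noise from a spike of logarithmic strength. Then no such rule, followed by any decoder, has asymptotic mean squared alignment above $r/(1+r)$, where $r=3\kappa\beta^2$. Here $\kappa\sim2\varepsilon\log(1/\varepsilon)$ if a small portion $\varepsilon$ of the entries is kept, and $\kappa=1-4^{-\rho}$ if $\rho$ bits per entry are stored. Thresholding attains this bound for one factor of the spike as $\varepsilon\to0$. For the best rank-one approximation, the usual hardness conjecture already implies that alignments of $0.95$ require $r\geqslant1/4$.

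## 1 Introduction

A tensor that is too large to keep must be reduced before it is analyzed. Lebeau [1] studies random puncturing, which retains each entry with probability $\varepsilon$. Under an independence heuristic, he finds that the best rank-one approximation behaves as if the squared signal strength $\beta^2$ were $\varepsilon\beta^2$. He closes by suggesting that data-dependent rules, such as hard thresholding or quantization, could do much better. Our goal is to determine how much better.

Information theory alone gives no useful limit, since a rule with unlimited time can estimate the signal and store only the estimate. At fixed $\beta$, however, this estimation is believed to be computationally hard. The question is therefore whether an efficient rule can find out *what to keep* without finding the signal. If so, it could shrink the tensor now and leave the expensive search for later.

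We use the cubic model of [1], multiplied by $\sqrt N$:
$$T=\lambda\theta+W,\qquad \theta=x\otimes y\otimes z,\qquad\lambda=\beta\sqrt N,\qquad N=3n.$$
The $D=n^3$ entries of $W$ are i.i.d. $\mathcal N(0,1)$. We take $x,y,z$ independent and uniform on the unit sphere of $\mathbb R^n$, and write $P_\beta$ for the law of $T$.

An *encoder* $\phi$ is a family of Boolean circuits of size polynomial in $n$. It reads all of $T$, rounded to polynomially many bits, and stores $S=\phi(T)$. We consider two memory constraints, imposed on every input, and attach a number $\kappa$ to each.

- A *quantizer of rate $\rho>0$* has at most $2^{\rho D}$ possible outputs. We set $\kappa=1-4^{-\rho}$.
- A *puncturing of density $\varepsilon\in(0,1/2]$* stores a set $B=B(T)$ of at most $\varepsilon D$ positions and the rounded entries found there. With $h$ the binary entropy, we set
$$\kappa=\inf_{0<\alpha<1}\frac{2h(\varepsilon)+\varepsilon\log(1/\alpha)}{1-\alpha}.\tag{1}$$
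The choice $\alpha=1/\log(1/\varepsilon)$ shows that $\kappa\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.

A *decoder* is any map from $S$ to a unit vector $u$, with no limit on its running time. Its performance is $Q=\mathbb E\langle u,x\rangle^2$. Randomized schemes are covered by fixing their best seed. The limit $n\to\infty$ is always taken first, with $\beta,\varepsilon,\rho$ fixed.

If $\mathrm P=\mathrm{NP}$, an encoder can find the spike, so a complexity assumption is needed. A *certifier at strength $b=b_n$* is a family of polynomial-size circuits $V$ such that the set $\mathcal C=\{Y:\ V(Y,\pi)=1\text{ for some string }\pi\}$ satisfies $P_0(\mathcal C)\to1$ and $P_b(\mathcal C)\to0$ along a subsequence. The string $\pi$ is a short certificate that $Y$ is pure noise.

**Hypothesis 1.** *There is no certifier at strength $b=\log N$.*

The usual conjecture is that no efficient test, without a certificate, succeeds at $b=N^\delta$ for any $\delta<1/4$ [2, 3]. Hypothesis 1 allows certificates but concerns a far weaker spike. We do not know how to derive it from the usual conjecture. It is the Gaussian analogue of the conjecture that sparse random 3-SAT formulas have no short refutations [4, 5], and it follows from a similar statement about planted cliques in hypergraphs (Remark 2).

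Under Hypothesis 1, we prove that every encoder and decoder satisfy
$$\limsup_{n\to\infty}Q\leqslant\frac r{1+r},\qquad r=3\kappa\beta^2\tag{2}$$
(Theorem 1). The bound is attained as the memory budget tends to $0$ and, for quantizers of any rate, to first order as $\beta\to\infty$ (Theorem 2). In this sense, the factor $\varepsilon$ of [1] can be raised to about $2\varepsilon\log(1/\varepsilon)$ and no further. For the estimator used in [1], a limit of the same order follows from the usual conjecture alone (Theorem 3).

Work on tensor sparsification [6, 7] gives guarantees for particular sampling rules. The memory lower bounds of Dudeja and Hsu [8] are unconditional, but they concern data split into many samples, which are never seen together. Barnes, Han and Özgür [9] bound the trace of the Fisher information of a compressed observation and apply the van Trees inequality. We use both ideas. They do not suffice here, because an encoder could concentrate its information on the $3n$ directions that matter.

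In worst-case complexity, Dell and van Melkebeek [10] show that 3-SAT cannot be compressed to $n^{3-\delta}$ bits unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and Drucker [11] turns compression into statistical zero-knowledge proofs. Theorem 1 is an average-case counterpart of these results, with a sharp constant. We know of no earlier lower bound for general efficient encoders of a spiked tensor.

**Notations.** Tensors are identified with vectors of $\mathbb R^D$, with Euclidean norm $\|\cdot\|_F$. Contractions are written $X(u,v,w)$ and $X(:,v,w)$. The norm $\|X\|$ is the maximum of $|X(u,v,w)|$ over unit vectors, and a maximizer gives a best rank-one approximation. On matrices, $\|\cdot\|$ is the operator norm. Entropy is denoted $\mathsf H$, logarithms are natural, $\varphi$ is the standard Gaussian density and $[t]=\{1,\dots,\lfloor t\rfloor\}$. The letter $C$ denotes absolute constants.

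## 2 Associated Information Matrix

Fix an encoder $\phi$ and $\gamma\in(0,1/2]$, and let $\sigma=\sqrt{1-\gamma}$. For $M\in\mathbb R^D$ and a standard Gaussian tensor $Z$, define the $D\times D$ matrix
$$A(M)=\mathbb E[mm^\top],\qquad m=\mathbb E[Z\mid\phi(M+\sigma Z)].$$
Up to a factor $\sigma^2$, this is the Fisher information about $M$ in the stored string. Jensen's inequality gives $0\preceq A(M)\preceq I$.

### 2.1 Alignment Bound

Good performance forces $A$ to be large on a subspace determined by the spike. Let $\Pi=I_n\otimes yy^\top\otimes zz^\top$, a projection of rank $n$. With $W'$ an independent standard Gaussian tensor, set
$$\xi=\frac1n\,\mathbb E\operatorname{tr}\big[\Pi\,A(\lambda\theta+\sqrt\gamma\,W')\big].$$

**Proposition 1.** *Every decoder satisfies $Q-1/n\leqslant\sigma^{-1}\sqrt{3\beta^2\,\xi\,Q(1-Q)}$.*

*Proof.* Write $W=\sqrt\gamma W'+\sigma Z$ and $M=\lambda\theta+\sqrt\gamma W'$, so that $T=M+\sigma Z$. Let $a=\langle u,x\rangle$ and $g=a(u-ax)$.

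Given $(T,y,z)$, the vector $u$ is fixed and $x$ has density proportional to $\exp(\lambda T(x,y,z))$ on the sphere. As a function of $x$, $a^2/2$ has spherical gradient $g$ and spherical Laplacian $1-na^2$. Integrating by parts and using $g\perp x$, we get
$$nQ-1=\lambda\,\mathbb E\,T(g,y,z)=\lambda\,\mathbb E\,W(g,y,z).$$

The vector $g$ is a function of $(W,x,y,z)$, and the conditional mean of $Z$ given these variables is $\sigma W$. It is also a function of $(S,M,x,y,z)$, given which the conditional mean of $Z$ is $m$. Hence
$$nQ-1=\frac\lambda\sigma\,\mathbb E\,Z(g,y,z)=\frac\lambda\sigma\,\mathbb E\langle g,m(:,y,z)\rangle.$$
Now $\mathbb E\|g\|^2=\mathbb E[a^2(1-a^2)]\leqslant Q(1-Q)$ and $\mathbb E\|m(:,y,z)\|^2=n\xi$. The Cauchy–Schwarz inequality concludes the proof. ∎

### 2.2 Memory Bound

The memory constraint makes $A$ small in an average direction.

**Proposition 2.** *For every $M$, $\operatorname{tr}A(M)\leqslant\kappa D$.*

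*Proof.* For a quantizer, the Gaussian distortion-rate bound [12, Ch. 10] gives $D-\operatorname{tr}A=\mathbb E\|Z-m\|_F^2\geqslant4^{-\rho}D$.

For a puncturing, the output is a function of $(B,Z_B)$. By Jensen's inequality,
$$\operatorname{tr}A\leqslant\mathbb E\|Z_B\|_F^2+\mathbb E\big\|\mathbb E[Z_{B^c}\mid B,Z_B]\big\|_F^2.$$
Given $B=\Omega$, the law of $Z$ has relative entropy $-\log\mathbb P(B=\Omega)$ with respect to the standard Gaussian. By the chain rule, this is the relative entropy of $Z_\Omega$ plus the mean relative entropy of $Z_{\Omega^c}$ given $Z_\Omega$.

We bound both terms by the Donsker–Varadhan inequality. The test function $\frac{1-\alpha}2\|\cdot\|_F^2$ shows that the first is at least
$$\tfrac{1-\alpha}2\,\mathbb E\big[\|Z_\Omega\|_F^2\mid B=\Omega\big]-\tfrac{|\Omega|}2\log(1/\alpha).$$
Linear test functions show that the second is at least half the expected squared norm of the conditional mean of $Z_{\Omega^c}$. Averaging over $\Omega$ gives
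$$(1-\alpha)\operatorname{tr}A\leqslant2\mathsf H(B)+\varepsilon D\log(1/\alpha).$$
There are at most $e^{Dh(\varepsilon)}$ possible sets $B$, which yields (1). ∎

### 2.3 Certifying the Associated Matrix

Computing $A(M)$ appears to require inverting the encoder. Its value can nevertheless be certified, because it is determined by entropies.

**Lemma 1.** *Let $v\in\mathbb R^D$ be a unit vector and $0<t\leqslant1$. Let $S_\pm=\phi(M+\sigma(Z\pm tv))$, and let $S_*$ follow the equal mixture of these two laws. Then*
$$\Big|\mathsf H(S_*)-\tfrac12\mathsf H(S_+)-\tfrac12\mathsf H(S_-)-\tfrac{t^2}2\,v^\top A(M)v\Big|\leqslant Ct^3.$$

*Proof.* With respect to the law of $S=\phi(M+\sigma Z)$, the law of $S_\pm$ has density
$$\ell_\pm=\mathbb E\big[e^{\pm t\langle Z,v\rangle-t^2/2}\mid S\big]=1\pm t\langle m,v\rangle+O(t^2).$$
The remainder is bounded in $L^3$, uniformly in $\phi$ and $M$, because conditional expectation is a contraction. Thus $\ell_*=(\ell_++\ell_-)/2=1+O(t^2)$ in $L^3$.

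With $f(\ell)=\ell\log\ell-\ell+1$, the combination of entropies equals $\frac12\mathbb E[f(\ell_+)+f(\ell_-)]-\mathbb Ef(\ell_*)$. It remains to use $|f(\ell)-(\ell-1)^2/2|\leqslant|\ell-1|^3/2$, valid for all $\ell\geqslant0$. ∎

We need one result from complexity theory. Given a circuit and an integer $k$, consider deciding whether its output on a uniform input has at least $k+1$ or at most $k-1$ bits of entropy. This promise problem has statistical zero-knowledge proofs [13]. It therefore lies in $\mathrm{AM}\cap\mathrm{coAM}$ [14, 15], so both answers have certificates that polynomial-size circuits can check.

Apply both kinds of certificate to $p$ independent copies of a circuit. For any polynomial $p$, we obtain a verifier that always accepts some claimed value of the entropy, and accepts only values within $3/p$ of the truth.

**Proposition 3.** *There is a polynomial-size circuit that reads $M$ to polynomial precision, a symmetric matrix $\tilde A$ and a string $\pi$, with the following property. For every $M$ with entries bounded by $2^n$, it accepts some pair $(\tilde A,\pi)$, and it accepts only if $\|\tilde A-A(M)\|=O(1/D)$.*

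*Proof.* Take $t=D^{-2}$, and let $v$ range over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $i\ne j$, built from the canonical basis of $\mathbb R^D$.

From the rounded $M$, the verifier builds circuits that sample $S_+$, $S_-$ and $S_*$ within total variation $2^{-n}$. This is possible because $\phi$ is efficient, rounded Gaussians can be sampled efficiently, and shifting a Gaussian mean changes its law by at most a constant times the shift. The outputs have polynomial length, so their entropies change by at most $\mathrm{poly}(n)2^{-n}$.

The string $\pi$ certifies these entropies within $t^3$. Lemma 1 and polarization then determine every entry of $A(M)$ within $O(t)$, and the verifier checks that $\tilde A$ is the resulting matrix. The error in operator norm is $O(Dt)$. ∎

## 3 Random Matrix Analysis

### 3.1 Largest Eigenvalue

We now associate a random matrix with a tensor $Y$ drawn from $P_0$ or $P_{\log N}$. Set
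$$K=\lceil(\log N)^{3/2}\rceil,\qquad\gamma=K\beta^2/(\log N)^2\to0.$$
We first apply Gaussian cloning, as in [16]. Draw independent standard Gaussian tensors $G_1,\dots,G_K$ with average $\bar G$, and let $Y_k=Y/\sqrt K+G_k-\bar G$. A covariance computation shows that, given the spike, the $Y_k$ are independent Gaussian tensors with identity covariance. The mean of $\sqrt\gamma\,Y_k$ is $\lambda\theta$ under $P_{\log N}$, and $0$ under $P_0$.

Next, let $R_1,\dots,R_K$ be independent, each a Kronecker product of three independent Haar orthogonal $n\times n$ matrices. Define
$$\Phi(Y)=\frac1K\sum_{k=1}^KR_k^\top A(\sqrt\gamma\,R_kY_k)\,R_k.$$

**Proposition 4.** *Fix $\eta>0$. With probability tending to $1$,*

1. *$\|\Phi(Y)\|\leqslant\kappa+\eta$ if $Y\sim P_0$;*
2. *$\|\Phi(Y)\|\geqslant\xi-\eta$ if $Y\sim P_{\log N}$.*

*Proof.* Under $P_0$, the tensor $R_kY_k$ is independent of $R_k$. Averaging over each mode in turn gives $\mathbb E[R_k^\top AR_k]=(\operatorname{tr}A/D)I$ for any fixed matrix $A$. The summands of $\Phi$ are thus independent, lie between $0$ and $I$, and have mean at most $\kappa I$ by Proposition 2. By the matrix Hoeffding inequality [17, Thm. 1.3], the first claim fails with probability at most $De^{-K\eta^2/8}\to0$.

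Under $P_{\log N}$, we use
$$\|\Phi\|\geqslant\frac1n\operatorname{tr}[\Pi\Phi]=\frac1K\sum_k\frac1n\operatorname{tr}\big[R_k\Pi R_k^\top A(\sqrt\gamma\,R_kY_k)\big].$$
Given $(x,y,z)$, the $K$ terms are independent and lie in $[0,1]$. Each has mean $\xi$, since the rotated factors are independent and uniform. By Hoeffding's inequality, the second claim fails with probability at most $e^{-2K\eta^2}$. ∎

### 3.2 Limit on Spike Recovery

**Theorem 1.** *Fix $\beta>0$, and a rate $\rho$ or a density $\varepsilon$. If some encoder and decoder violate (2), then there is a certifier at strength $\log N$. Thus, under Hypothesis 1, (2) always holds.*

*Proof.* Suppose that $Q\geqslant q>r/(1+r)$ along a subsequence, with $q<1$. Since $\sigma\to1$, Proposition 1 gives
$$\liminf\xi\geqslant\frac q{3\beta^2(1-q)}>\kappa.$$
Choose $\eta>0$ such that eventually $\xi\geqslant\kappa+4\eta$. By Proposition 4, with high probability, $\|\Phi\|\leqslant\kappa+\eta$ under $P_0$ and $\|\Phi\|\geqslant\kappa+3\eta$ under $P_{\log N}$. By averaging, we can fix the $G_k$ and $R_k$ so that both statements remain true and the entries of the $G_k$ are bounded by $n$. We wire them into the verifier at polynomial precision.

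The verifier rejects if an entry of $Y$ exceeds $n$ in absolute value, an event of vanishing probability. Otherwise, it uses Proposition 3 to check claimed values of the $K$ matrices $A(\sqrt\gamma R_kY_k)$. It forms the corresponding approximation $\tilde\Phi$, and accepts if all checks pass and $\|\tilde\Phi\|\leqslant\kappa+2\eta$.

Some certificate always passes the checks, and every certificate that does so gives $\|\tilde\Phi-\Phi\|=o(1)$. Hence $P_0(\mathcal C)\to1$ and $P_{\log N}(\mathcal C)\to0$. ∎

**Remark 1** (Incompressibility). Let $\rho\to0$ in (2). Under Hypothesis 1, an encoder that stores $o(N^3)$ bits has $Q\to0$ at every fixed $\beta$. Without the time constraint, $O(N\log N)$ bits give $Q$ close to $1$ for large $\beta$: maximize $T(u,v,w)$ over a fine grid and store $u$. This maximization is efficient if $\mathrm P=\mathrm{NP}$, so an unconditional proof of (2) would separate P from NP.

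**Remark 2** (Planted cliques). Hypothesis 1 holds if no short certificates separate a uniform binary $n\times n\times n$ array from one with a randomly planted all-ones block of side $k=\lceil N^{1/3}\log^2N\rceil$. The reduction is that of [18, 19]. Let $\mu=k^{-3/2}\sqrt N\log N\leqslant1/\log^2N$. Replace each $1$ by a sample of $\mathcal N(\mu,1)$, and each $0$ by a sample from the normalized positive part of $2\varphi(s)-\varphi(s-\mu)$. Then rotate the three modes at random. The two laws become $P_0$ and $P_{\log N}$ up to vanishing total variation, and the randomness can be fixed by averaging.

### 3.3 Optimal Performance for a Given Cost

We now show that (2) is attained. The encoders act on single entries or on short blocks.

**Lemma 2.** *Let $\psi:\mathbb R^L\to\mathbb R^L$ be a fixed bounded measurable map such that, for $G\sim\mathcal N(0,I_L)$,*
$$\mathbb E\psi(G)=0,\qquad\mathbb E[\psi(G)G^\top]=I,\qquad\mathbb E[\psi(G)\psi(G)^\top]=I/\kappa_\psi.$$
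*Form $\hat T$ by applying $\psi$ to disjoint blocks of $L$ entries, and set the fewer than $L$ remaining entries to $0$. Suppose that $x,y,z$ are deterministic with entries $O(n^{-1/2}\log n)$, and that $\kappa_\psi\lambda^2/n\to s\in(0,\infty)$. Then each factor of a best rank-one approximation of $\hat T$ has mean squared alignment at least $1-s^{-1}-CL^3s^{-3/2}-o(1)$.*

Uniform unit vectors satisfy the condition on the entries with high probability.

*Proof.* Differentiating the Gaussian density gives $\mathbb E\psi(G+a)=a+O(\|a\|^2)$ and $\operatorname{Cov}\psi(G+a)=I/\kappa_\psi+O(\|a\|)$. The entries of $\lambda\theta$ are $O(n^{-1}\log^3n)$. Thus $X=\hat T-\lambda\theta$ satisfies
$$\|\mathbb EX\|_F=o(1),\qquad\mathbb E\|X(:,y,z)\|^2\leqslant(1+o(1))\,n/\kappa_\psi.$$

By [20, Cor. 1.6], an $n\times n\times n$ tensor with independent, centered, uniformly bounded entries of variance at most $\tau^2$ has norm at most $(12\sqrt3\,\tau+o(1))\sqrt n$ with high probability. Since $X-\mathbb EX$ is a sum of $L$ such tensors, $e=\|X\|/\lambda$ is at most $21L/\sqrt s$ with high probability. The claim is trivial unless $21L/\sqrt s\leqslant1/2$, which we now assume.

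Let $(u,v,w)$ be a maximizer, with signs making its alignments nonnegative, and let $\nu=\hat T(u,v,w)$. Then $|\nu|\geqslant\lambda(1-e)$ and $\nu u=\hat T(:,v,w)$. Projecting on $x^\perp$ gives
$$\sqrt{1-\langle u,x\rangle^2}\leqslant\frac{\|X(:,v,w)\|}{\lambda(1-e)}\leqslant2e.\tag{3}$$
The same bound holds in the other modes, so $\|v-y\|+\|w-z\|\leqslant Ce$. Inserting this in (3) gives $1-\langle u,x\rangle^2\leqslant\|X(:,y,z)\|^2/\lambda^2+Ce^3$. It remains to take expectations. ∎

For example, let $t$ satisfy $\mathbb P(|G|>t)=p$ with $G\sim\mathcal N(0,1)$, and keep only the signs of the large entries:
$$\psi_p(a)=\frac{\operatorname{sign}(a)\,\mathbf 1_{|a|>t}}{2\varphi(t)},\qquad\kappa_p=\frac{4\varphi(t)^2}p\sim2p\log(1/p)\quad(p\to0).$$
The efficiency of such quantizers at low rate is known in source coding [21]. By Lemma 2, thresholding estimates all three factors with error about $1/r$ when $\varepsilon$ is small and $r$ is large, which matches (2). To reach (2) at every $r$, we spend the budget on a core and one arm, in the spirit of cross sampling [22].

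Let $Q^\star$ be the supremum of $\limsup_nQ$ over all decoders and all encoders of the given density or rate.

**Theorem 2.** *The following bounds hold unconditionally. Under Hypothesis 1, both are asymptotic equalities.*

1. *If $\varepsilon\to0$ (or $\rho\to0$) with $3\kappa\beta^2\to r\in(0,\infty)$, then $Q^\star\geqslant r/(1+r)-o(1)$.*
2. *For quantizers of fixed rate $\rho$, $1-Q^\star\leqslant(1+o(1))/(3\kappa\beta^2)$ as $\beta\to\infty$.*

*Proof.* The reverse inequalities follow from Theorem 1.

*Part 1.* Set $J=\log(1/\varepsilon)$, $\omega=J^{-4}$ and $p=\varepsilon\omega^{-2}/(1+2/J)$. The core $[J\omega n]^3$ and the arm $[n]\times[\omega n]^2$ together cover a portion at most $\omega^2(1+1/J)$ of the tensor. Keep the entries of this region whose absolute value exceeds the threshold of $\psi_p$. With high probability there are at most $\varepsilon D$ of them; otherwise keep nothing. Let $\hat T$ be their image under $\psi_p$, and note that $r_1=3\beta^2\kappa_p\omega^2\to r$.

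On the core, Lemma 2 applies with $L=1$ and $s=J^2r_1$. Up to sign, it estimates the normalized restrictions of $y$ and $z$ to $[J\omega n]$ with mean squared error $O(J^{-2})$. The coordinates in $[\omega n]$ carry a portion $1/J+o(1)$ of the squared norms of these restrictions. Restricting the two estimates to $[\omega n]$ and normalizing therefore gives unit vectors $v,w$ with mean squared error $O(1/J)$. Consequently,
$$s'=3\beta^2\kappa_p\langle v,y\rangle^2\langle w,z\rangle^2\quad\text{satisfies}\quad\limsup_n\mathbb E|s'-r_1|=O(1/J).$$

Take $u$ proportional to the vector with coordinates $\hat T(e_i,v,w)$ for $i>J\omega n$, and $0$ elsewhere. Given the spike and the core, these coordinates are independent, with variance $(1+o(1))/\kappa_p$ and bounded centered fourth moments. Their means are $\lambda\langle v,y\rangle\langle w,z\rangle x_i$, up to a vector of norm $o(1)$. Chebyshev's inequality gives
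$$\langle u,x\rangle^2=(1-J^{-3})\frac{s'}{1+s'}+o(1)$$
in probability. Letting $\varepsilon\to0$ proves the claim for puncturings.

The decoder uses only positions and signs. The scheme is therefore also a quantizer with $\rho\log2=h(\varepsilon)+\varepsilon\log2$, for which $1-4^{-\rho}\sim2\varepsilon\log(1/\varepsilon)$.

*Part 2.* Fix $0<\kappa'<\kappa$. By the rate-distortion theorem [12], for some $\rho'<\rho$ and all large $L$, there is a codebook in $\mathbb R^L$ of size at most $2^{\rho'L}$ with Gaussian distortion at most $1-\kappa'$ per coordinate.

Take $L=2^j$ and index the coordinates by $\mathbb F_2^j$. Translations and multiplications by characters generate a group of $2L^2$ signed permutations, and only scalar matrices commute with all of them. Close the codebook under this group. The distortion does not increase, and the rate stays below $\rho$ for large $L$.

Let $c(G)$ be the conditional mean of $G$ given its nearest codeword. The matrix $\mathbb E[cG^\top]=\mathbb E[cc^\top]$ commutes with the group. It thus equals $\kappa_\psi I$, with $\kappa_\psi\geqslant\kappa'$. Apply Lemma 2 to $\psi=c/\kappa_\psi$, then let $\beta\to\infty$ and $\kappa'\to\kappa$. ∎

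For comparison, the equations of [1] give the squared alignment $\frac12\big(1+\sqrt{1-4/r_0}\big)$ for $r_0=3\varepsilon\beta^2>4$. The error is about $1/r_0$ for large $r_0$. Under Hypothesis 1, the largest factor by which an efficient puncturing can reduce it is therefore asymptotic to $2\log(1/\varepsilon)$.

## 4 Rank-One Approximation under the Usual Conjecture

When the decoder is the best rank-one approximation, certificates can be avoided at the price of a constant. The encoder may even change the values that it keeps.

**Theorem 3.** *Fix $\beta$ and $\varepsilon$ with $3\kappa\beta^2<1/4$, where $\kappa$ is given by (1). Suppose that polynomial-size circuits map $T$ to a nonzero tensor $\hat T$ with at most $\varepsilon D$ nonzero entries. Suppose also that, along a subsequence and with probability bounded away from $0$, a best rank-one approximation of $\hat T$ has all three alignments at least $0.95$ in absolute value. Then, for every $\delta>0$, polynomial-size circuits distinguish $P_0$ from $P_{N^\delta}$ with vanishing error along this subsequence.*

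Conversely, Lemma 2 shows that thresholding reaches such alignments for small $\varepsilon$ once $3\kappa\beta^2$ exceeds an absolute constant. The last step of the proof adds noise and cancels low-degree terms, an idea used by Nagda and Raghavendra [23] for planted clique.

*Proof. Step 1: excess correlation.* Normalize so that $\|\hat T\|_F=1$. One of the $n^2$ fibers has norm at least $1/n$, so $\|\hat T\|\geqslant1/n$. Move the three optimal vectors along great circles to $\pm x,\pm y,\pm z$ in unit time, and let $f$ be the contraction along this path. Then $|f(0)|=\|\hat T\|$, $f'(0)=0$ and $|f''|\leqslant(3\arccos0.95)^2\|\hat T\|\leqslant\|\hat T\|$. On the event in the statement, we obtain $|\langle\hat T,\theta\rangle|\geqslant1/(2n)$.

Chernoff's inequality gives $\mathbb P(\|W_\Omega\|_F^2\geqslant t)\leqslant\alpha^{-|\Omega|/2}e^{-(1-\alpha)t/2}$. A union bound over supports then gives $|\langle\hat T,T\rangle|\leqslant\sqrt{(\kappa+o(1))D}$ with high probability. Also, $\langle T,\theta\rangle\sim\lambda$ and $\|T\|_F^2\sim D$. The component of $\hat T$ along $T$ thus contributes at most $(\sqrt{3\kappa}\,\beta+o(1))/n$ to $|\langle\hat T,\theta\rangle|$.

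Let $U=U(T)$ be the remaining component. For some constant $\eta>0$,
$$U\perp T,\qquad\|U\|_F\leqslant1,\qquad\mathbb P\big(|\langle U,\theta\rangle|\geqslant\eta/n\big)\geqslant\eta.\tag{4}$$

*Step 2: weak signals.* We claim that $\mathbb E\langle U(s\theta+W),\theta\rangle^2=O(n^{-5/2})$ for $0\leqslant s\leqslant\sqrt n/2$. Expanding the likelihood ratio in Hermite polynomials, this expectation equals
$$\sum_{j\text{ even}}\mathbb E\big\langle U(W)^{\otimes2},\Gamma_j(W)\big\rangle,\qquad\Gamma_j(W)=\frac{s^j}{j!}\,\mathbb E_\theta\big[\mathrm{He}_j(\langle W,\theta\rangle)\,\theta^{\otimes2}\big].$$
The term $j=0$ is at most $1/D$.

For $j\geqslant4$, let $\theta'$ be an independent spike. In two modes use $\mathbb E\langle x,x'\rangle^{j+2}\leqslant(j+1)!!\,n^{-j/2-1}$, and in the third use the bound $15n^{-3}$. This gives
$$\mathbb E\|\Gamma_j\|_F^2=\frac{s^{2j}}{j!}\,\mathbb E\langle\theta,\theta'\rangle^{j+2}\leqslant15(j+2)^24^{-j}n^{-5}.$$
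By Cauchy–Schwarz, these terms contribute $O(n^{-5/2})$ in total.

The term $j=2$ is $\frac{s^2}2\mathbb E[\langle U,\theta\rangle^2(\langle W,\theta\rangle^2-1)]$, with $U=U(W)$. By the fourth-moment formula on the sphere, $\mathbb E_\theta[\langle U,\theta\rangle^2\langle W,\theta\rangle^2]$ is $(n(n+2))^{-3}$ times a sum of 27 contractions of $(U,U,W,W)$, one for each choice of a pairing in each mode.

- One equals $\|U\|_F^2\|W\|_F^2$. After subtracting $\mathbb E_\theta\langle U,\theta\rangle^2=\|U\|_F^2/D$, it contributes at most $s^2D^{-2}\,\mathbb E\big|\|W\|_F^2-D\big|=O(n^{-7/2})$.
- Two equal $\langle U,W\rangle^2=0$.
- Eighteen are traces of products of four unfoldings. Each is at most the squared operator norm of an unfolding of $W$, which has mean $O(n^2)$.
- Six have the form $\sum_{i,j,k}W(a_{ij},b_{jk},c_{ki})$, where $a_{ij},b_{jk},c_{ki}$ are fibers of the other three tensors. Each is at most $\|W\|\,\|W\|_F$, which has mean $O(n^2)$.

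The last 24 contractions contribute $O(n^{-3})$, which proves the claim.

*Step 3: extrapolation.* Cloning and rotating as in Section 3.1 turns the input into $K$ independent tensors. Each is pure noise or has the form $Y=\Lambda\theta+W$, with $\Lambda=N^{1/2+\delta}/\sqrt K$. Define
$$F_s(Y)=\mathbb E_Z\Big[U\Big(\tfrac s\Lambda Y+\sqrt{1-s^2/\Lambda^2}\,Z\Big)^{\otimes2}\Big].$$
Fix an integer $k>3/\delta$ and nodes $s_j=j\sqrt n/(2k)$ for $0\leqslant j\leqslant k$. Lagrange interpolation gives constants $c_j$, independent of $n$, such that $\sum_jc_js_j^i=\lambda^i$ for $0\leqslant i\leqslant k$. Let $\Psi=F_\lambda-\sum_jc_jF_{s_j}$.

Under $P_0$, passing from $U^{\otimes2}$ to $F_s$ multiplies the Hermite component of degree $i$ by $(s/\Lambda)^i$. All degrees up to $k$ cancel in $\Psi$, so $\mathbb E\|\Psi\|_F^2=O(n^{-6})$.

In the spiked case, each $\langle F_{s_j},\theta^{\otimes2}\rangle$ is nonnegative with mean $O(n^{-5/2})$ by Step 2. By (4) and Markov's inequality, $\langle F_\lambda,\theta^{\otimes2}\rangle\geqslant\eta^3/(2n^2)$ with probability at least $\eta/2$.

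The event $\|\Psi\|_F\geqslant n^{-9/4}$ thus has probability $O(n^{-3/2})$ for pure noise, and at least $\eta/2-o(1)$ for a spiked tensor. The same holds if each $F_s$ is estimated from $n^8$ samples, since the error is $O(n^{-4})$ in $L^2$. We declare a spike if the event occurs for at least one of the $K$ tensors. Both error probabilities tend to $0$. ∎

## 5 Conclusion and Perspectives

Under Hypothesis 1, an efficient encoder must store a constant number of bits per entry on average to retain any alignment at fixed $\beta$. When memory is scarce, no polynomial-time processing of the whole tensor estimates a factor better than a fixed threshold on a well-chosen region. The reason is that any better encoder would reveal the spike through the largest eigenvalue of its information matrix, whose value can be certified.

Two questions remain. We have not determined the optimal trade-off at fixed $\varepsilon$, nor the one for all three factors together at moderate $r$. We also do not know whether (2) follows from the usual hardness conjecture when the decoder is arbitrary.
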